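# Weighted-Newton Methods in Banach Spaces: Order Eight with a Curved Divided Difference, and Barriers at Orders Six and Seven

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharma, Argyros and Kumar carried three scalar methods of optimal order eight over to Banach spaces, allowing any first order divided difference that satisfies their hypotheses. We study how much can be gained by choosing this operator well. On one cubic system in the plane, their methods have order at most six for every divided difference that is differentiable at the solution, and for every Lipschitz one that keeps the second substep of order four. If the last weight is replaced by any convergent power series in the same operators, the worst-case order is at most seven for $C^2$ divided differences that keep the second substep of order four. Both bounds are attained. Order eight can nevertheless be reached. We construct an affine invariant divided difference by integrating along a cubic arc, and we reverse the arguments in one of its three uses. The resulting method uses one derivative, three values and three first order divided differences. It has order eight at every simple zero of a $C^4$ operator between real Banach spaces. The results concern the order of one step, not computational cost.

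**Keywords:** weighted-Newton methods; divided differences; order of convergence; order barriers; Banach spaces

**MSC:** 65J15; 65H10; 41A25

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $D\subset X$ be open. We consider the iterative computation of a simple solution $\alpha$ of

$$F(x)=0,\qquad F:D\to Y. \tag{1}$$

A step $x\mapsto x_+$ has *order* $p$ if $\|x_+-\alpha\|=O(\|x-\alpha\|^p)$ as $x\to\alpha$. Newton's step has order two. For scalar equations, Kung and Traub [3] reached order eight with four evaluations, and this is optimal (see [4], and [5] for their general conjecture).

To move such methods to Banach spaces, one replaces difference quotients by a *divided difference*. This is a map $(u,v)\mapsto F[u,v]\in L(X,Y)$ with

$$F[u,v](u-v)=F(u)-F(v),\qquad F[u,u]=F'(u). \tag{2}$$

Sharma, Argyros and Kumar [1] did so for the eighth order family of [2]. With

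$$J=F'(x),\quad R=F[y,x],\quad Q=F[z,x],\quad P=F[z,y],\quad S=I-J^{-1}R, \tag{3}$$

their methods consist of the substeps

$$y=x-J^{-1}F(x),\qquad z=y-H(S)J^{-1}F(y), \tag{4}$$

$$x_+=z-(2P-Q)^{-1}PQ^{-1}F(z). \tag{5}$$

The three methods in [1] correspond to $H(s)=1/(1-2s)$, $(1+s)/(1-s)$ and $1/(1-s)^2$. More generally, by a *weighted-Newton method* we mean (4) followed by

$$x_+=z-K(I-J^{-1}R,\ I-J^{-1}Q,\ I-J^{-1}P)\,J^{-1}F(z), \tag{6}$$

where $K$ is a real power series in three noncommuting variables, absolutely convergent near zero. Step (5) is of this form.

Convergence is proved in [1], while the order in Banach spaces is supported only by experiments. In dimension greater than one, (2) has many solutions, and the order depends on which is used. The standard one is the mean value

$$M[u,v]=\int_0^1F'(v+\tau(u-v))\,d\tau .$$

The closest earlier work is by Grau-Sánchez, Noguera and Amat [6]. They found that the coordinatewise divided difference lowers the order of some Ostrowski-type methods, and they restored it by symmetrizing that operator. Combinations of the type $P+Q-R$, due to Potra [7], lead to order seven (see [8]). We know of no proof of order eight for general operators from one derivative, three values and three first order divided differences.

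We ask whether a repair in the spirit of [6] is possible here. In the negative results, the divided difference may be tailored to $F$ and even to $\alpha$. We say that it *preserves the fourth order* if $\|z-\alpha\|=O(\|x-\alpha\|^4)$ in (4), as the family in [1,2] presupposes. The answer has three parts.

- For $F\in C^4$, a new last substep attains order eight with a new divided difference, used as $F[x,z]$ in place of $F[z,x]$ (Theorem 1).
- For the last substep (5), the best order valid for all smooth problems is six. This holds among divided differences that are differentiable at $(\alpha,\alpha)$, and among Lipschitz ones that preserve the fourth order (Theorem 2).
- For arbitrary weights (6) in the operators (3), the best such order is seven, among $C^2$ divided differences that preserve the fourth order (Theorem 3).

Two ideas are borrowed from other fields. Writing any solution of (2) as a fixed one plus a term annihilating $u-v$ is standard for discrete gradients [9]. Linearization along curved paths is used for Roe matrices [10]. Our divided difference costs more to evaluate than $M$, and we claim no gain in efficiency over three Newton steps.

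Section 2 contains the three theorems. Section 3 gives exact error terms for two systems. Section 4 applies the results to the classical divided differences and to the experiments in [1].

## 2. Local Convergence

We use the following conditions (A):

- $(a_1)$ $F:D\to Y$ is four times continuously Fréchet differentiable.
- $(a_2)$ $F(\alpha)=0$ and $F'(\alpha)^{-1}\in L(Y,X)$.
- $(a_3)$ $H(s)=1+2s+\beta s^2+\cdots$ is a real power series convergent near zero.

Replacing $F$ by $F'(\alpha)^{-1}F(\alpha+\cdot)$, and the divided difference accordingly, only translates the iterates. In the proofs we therefore take $\alpha=0$ and

$$F(x)=x+B(x,x)+C(x,x,x)+O(\|x\|^4),$$

with $B$ and $C$ symmetric and multilinear. We write

$$B_u=B(u,\cdot),\quad C_{uv}=C(u,v,\cdot),\quad q=B(x,x),\quad t=\|x\|,\quad r=\|u\|+\|v\|.$$

Taylor's formula gives $y=q+O(t^3)$ and

$$J=I+2B_x+3C_{xx}+O(t^3),\qquad M[u,v]=I+B_{u+v}+C_{uu}+C_{uv}+C_{vv}+O(r^3). \tag{7}$$

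For any divided difference, put $E(u,v)=F[u,v]-M[u,v]$. Then $E(u,v)(u-v)=0$ and $E(u,u)=0$. If the last substep is $x_+=z-W^{-1}F(z)$ with $W\to I$, then

$$x_+=W^{-1}\big((W-I)z+O(\|z\|^2)\big). \tag{8}$$

**Lemma 1.** *Assume (A), and suppose that $E=E(y,x)$ is $O(t)$. Then*

$$z=(I+O(t))\big(2Ey+B(q,q)-C_{xx}q\big)+(4-\beta)(B_x-E)^2q+O(t^5). \tag{9}$$

*If $z=O(t^4)$, then also*

$$\begin{aligned}M[z,y]&=I+B_y+O(t^4),\\ M[y,x]-M[z,x]&=B_y+C_{xq}+O(t^4),\\ J-M[y,x]-M[z,x]+M[z,y]&=C_{xx}+O(t^3).\end{aligned} \tag{10}$$

**Proof.** By (7), $S=B_x-E+O(t^2)$ and $2R-J=I+2E+2B_y-C_{xx}+O(t^3)$. Moreover,

$$H(S)J^{-1}=(2R-J)^{-1}+(\beta-4)S^2+O(t^3).$$

Hence

$$z=(2R-J)^{-1}\big((2R-J)y-F(y)\big)+(4-\beta)S^2q+O(t^5).$$

Inserting $F(y)=y+B(y,y)+O(t^6)$ gives (9).

The first and third lines of (10) follow from (7). The left side of the second line equals

$$\int_0^1\tau F''((1-\tau)x)(y,\cdot)\,d\tau+O(t^4)=\int_0^1\tau\big(2B_y+6(1-\tau)C_{xy}\big)d\tau+O(t^4),$$

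which is $B_y+C_{xq}+O(t^4)$. □

We now define the new divided difference. For $u,v$ near $\alpha$, put $h=u-v$, $w=(u+v)/2$ and

$$T=M[u,v]^{-1}\big(M[u,w]-M[w,v]\big),\qquad \psi(\tau)=5\tau(1-\tau)(2\tau-1).$$

The *curved divided difference* is

$$F[u,v]=\int_0^1F'\big(v+\tau h+\psi(\tau)Th\big)\,\big(I+\psi'(\tau)T\big)\,d\tau . \tag{11}$$

This formula does not involve $\alpha$. It is unchanged when a constant is added to $F$, and it commutes with invertible affine changes of variables in $X$ and $Y$.

**Lemma 2.** *Under $(a_1)$ and $(a_2)$, formula (11) defines a divided difference near $(\alpha,\alpha)$, and*

$$E(u,v)=\tfrac12\Theta(u-v)+O(r^4),\qquad \Theta(h)=C(h,B(h,h),\cdot)-C_{hh}B_h. \tag{12}$$

**Proof.** By (7), $T$ is defined for small $r$, and $T=B_h+O(r^2)$. The arc $\gamma(\tau)=v+\tau h+\psi(\tau)Th$ runs from $v$ to $u$ inside $D$, and $\gamma'=(I+\psi'T)h$. Thus

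$$F[u,v]h=\int_0^1F'(\gamma)\gamma'\,d\tau=F(u)-F(v).$$

If $u=v$, then $T=0$ and $F[u,u]=F'(u)$. This proves (2).

Put $\ell=v+\tau h$. Since $Th=O(r^2)$, we have $F'(\gamma)=F'(\ell)+\psi F''(\ell)(Th,\cdot)+O(r^4)$. Therefore

$$E=\int_0^1\psi F''(\ell)(Th,\cdot)\,d\tau+\int_0^1\psi'F'(\ell)T\,d\tau+\int_0^1\psi\psi'F''(\ell)(Th,T\cdot)\,d\tau+O(r^4).$$

The third integral is $O(r^4)$, because $\int_0^1\psi\psi'=0$ and $F''(\ell)=2B+O(r)$. Integration by parts turns the second into $-\int_0^1\psi F''(\ell)(h,T\cdot)\,d\tau$.

Finally, $\int_0^1\psi=0$ and $\int_0^1\tau\psi=1/12$. From $F''(\ell)=2B+6C(\ell,\cdot,\cdot)+O(r^2)$ we get

$$\int_0^1\psi F''(\ell)\,d\tau=\tfrac12C(h,\cdot,\cdot)+O(r^2).$$

Thus $E=\frac12\big(C(h,Th,\cdot)-C_{hh}T\big)+O(r^4)$, which is (12). □

The function $\Theta$ is odd. It cancels in $F[z,x]-F[y,x]$ but survives in $F[x,z]-F[y,x]$. We exploit this by following (4) with

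$$\begin{aligned}x_+&=z-W_*^{-1}F(z),\\ W_*&=P+\widetilde Q-R+(J-R-\widetilde Q+P)S,\qquad \widetilde Q=F[x,z].\end{aligned} \tag{13}$$

**Theorem 1.** *Assume (A) and use the divided difference (11). There are $\varrho,\kappa>0$ such that, for $\|x_0-\alpha\|<\varrho$, the sequence generated by (4), (13) is well defined, stays in this ball and converges to $\alpha$. Moreover,*

$$\|z_n-\alpha\|\le\kappa\|x_n-\alpha\|^4,\qquad \|x_{n+1}-\alpha\|\le\kappa\|x_n-\alpha\|^8 .$$

**Proof.** Lemma 2 gives $E(y,x)=O(t^3)$, so $z=O(t^4)$ by (9). Since $\Theta$ is a homogeneous cubic polynomial,

$$R=M[y,x]-\tfrac12\Theta(x)+O(t^4),\qquad \widetilde Q=M[z,x]+\tfrac12\Theta(x)+O(t^4),$$

and $P=M[z,y]+O(t^4)$. Now (10) yields

$$P+\widetilde Q-R=I-C_{xq}+\Theta(x)+O(t^4)=I-C_{xx}B_x+O(t^4),$$

$$(J-R-\widetilde Q+P)S=C_{xx}B_x+O(t^4).$$

Hence $W_*=I+O(t^4)$. In particular $W_*$ is invertible for small $t$, and (8) gives $\|x_+\|\le\kappa t^8$. Choose $\varrho$ so small that these estimates hold for $t<\varrho$ and $\kappa\varrho^7\le1/2$. Induction completes the proof. □

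If $M$ is used instead of (11), the same computation gives

$$W_*=I-\Theta(x)+O(t^4), \tag{14}$$

and hence order seven. In dimension one, $\Theta=0$.

**Remark 1.** No weighted-Newton method has order above eight on all problems, whatever the divided difference and the order of its arguments. The classical argument [3,4] is as follows.

For scalar polynomials of degree at most four, $x_+-\alpha$ is analytic in $x$ and the coefficients. Order above eight for all of them would therefore give a locally uniform bound $O(|x-\alpha|^9)$. By (9), there is a cubic $f$ with $\alpha=0$, $|y|\asymp t^2$ and $|z|\asymp t^4$. The polynomial $f(s)+(s-x)^2(s-y)(s-z)$ produces the same $x_+$ as $f$. Its nearby zero has modulus $\asymp t^8$, so $x_+$ cannot lie within $O(t^9)$ of both zeros.

We turn to the barriers, for which $X=Y=\mathbb R^2$ with the Euclidean norm and standard basis $e_1,e_2$. From now on, subscripts on vectors denote coordinates. Define

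$$F_1(x)=(x_1+x_1^2+x_2^2,\ \ x_2-2x_1x_2+x_1^3),\qquad F_2(x)=(x_1+x_1^3+x_2^3,\ \ x_2+x_1^2).$$

Each homogeneous Taylor term of $E$ at $(0,0)$ annihilates $v-u$. The two coordinates of $v-u$ are coprime polynomials, so every row of such a term is a polynomial multiple of $\det(v-u,\cdot)$. Thus the terms of degrees one and two, when they exist, are

$$E_1=n\det(v-u,\cdot),\qquad E_2=(Uu+Vv)\det(v-u,\cdot), \tag{15}$$

for some vector $n$ and matrices $U,V$. If $E$ is differentiable at $(0,0)$, then (9) gives

$$z=2\det(x,q)\,n+o(t^3). \tag{16}$$

Here $\det(x,q)=-x_2(3x_1^2+x_2^2)$ for $F_1$, and $\det(x,q)=x_1^3$ for $F_2$.

**Theorem 2.** *Let $H$ satisfy $(a_3)$. Take any divided difference of $F_1$ that is*

*(i) differentiable at $(0,0)$, or*

*(ii) Lipschitz near $(0,0)$ and preserves the fourth order.*

*Then method (4), (5) satisfies $\limsup_{x\to0}\|x_+\|/\|x\|^6>0$. With the divided difference $M$, the method has order six for every problem satisfying (A).*

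**Proof.** Step (5) has the form (8) with

$$W=QP^{-1}(2P-Q)=P-(Q-P)P^{-1}(Q-P). \tag{17}$$

For $M$ we have $z=O(t^4)$ and $W=I+O(t^2)$, which proves the last assertion.

Now let $F=F_1$, so that

$$B(u,v)=(u_1v_1+u_2v_2,\ -u_1v_2-u_2v_1),\qquad C(u,v,w)=u_1v_1w_1e_2 .$$

Suppose that $x_+=o(t^6)$. We first show that, in both cases,

$$E(y,x)=o(t),\qquad E(z,x)=o(t),\qquad E(z,y)=o(t^2). \tag{18}$$

*Case (i).* Put $L_u=B_u+n\det(u,\cdot)$. Then $Q=I+L_x+o(t)$ and $P=I+L_q+o(t^2)$. By (8), (16) and (17),

$$x_+=2\det(x,q)\,(L_q-L_x^2)n+o(t^5). \tag{19}$$

Since $\det(x,q)$ is a nonzero polynomial, $(L_q-L_x^2)n$ vanishes identically. At $x=n$ it equals $L_qn-L_nq=-2\det(n,q)n$. The formula for $\det(x,q)$ then forces $n=\nu e_1$ for some real $\nu$.

At $x=e_2$ we have $q=e_1$, $L_qe_1=e_1$, $L_xe_1=-\nu e_1-e_2$ and $L_xe_2=e_1$. Hence

$$0=(L_q-L_x^2)n=\nu\big((2-\nu^2)e_1-\nu e_2\big).$$

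Thus $n=0$. So $E(u,v)=o(r)$, and (18) follows.

*Case (ii).* Here $E(u,v)=O(r)$, and (9) with $z=O(t^4)$ gives $E(y,x)y=O(t^4)$. By the Lipschitz condition, $E(0,x)q=O(t^4)$. Also $E(0,x)x=0$, so for $x_2\ne0$,

$$E(0,x)=\frac{E(0,x)q}{\det(x,q)}\,\det(x,\cdot)=O(t^3/|x_2|).$$

This is $O(t^{3/2})$ when $|x_2|\ge t^{3/2}$. Every other point of the circle $\|x\|=t$ is within $O(t^{3/2})$ of such a point. Hence $E(0,x)=O(t^{3/2})$ in all directions. One more use of the Lipschitz condition gives (18).

*Conclusion.* Take $x=te_1$. Then $y=t(x-y)+O(t^3)$, and $E(y,x)$ annihilates $x-y$. So $E(y,x)y=o(t^4)$ by (18). Since $q=t^2e_1$ and $B_x=t\operatorname{diag}(1,-1)$, formula (9) gives

$$z=t^4\big((5-\beta)e_1-e_2\big)+o(t^4),\qquad B_q-B_x^2=t^2\operatorname{diag}(0,-2). \tag{20}$$

By (17) and (18), $W=I+B_q-B_x^2+o(t^2)$. Thus $x_+=2t^6e_2+o(t^6)$, a contradiction. □

Next we allow any last weight, but keep the arguments in the order (3).

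**Theorem 3.** *Consider any weighted-Newton method (3), (4), (6) with $H$ satisfying $(a_3)$. There is a polynomial map $F:\mathbb R^2\to\mathbb R^2$ of degree at most three, with $F(0)=0$ and $F'(0)=I$, such that*

$$\limsup_{x\to0}\|x_+\|/\|x\|^7>0$$

*for every $C^2$ divided difference of $F$ that preserves the fourth order. Order seven is attained under (A) by (4), (13) with the divided difference $M$.*

**Proof.** The last assertion follows from (14). That method belongs to the class considered, because $\widetilde Q=Q$ for $M$.

For the first assertion, suppose that every such $F$ has a $C^2$ divided difference with $z=O(t^4)$ and $x_+=o(t^7)$.

*Step 1: the form of the weight.* Take $F=(f(x_1),x_2)$ with $f(s)=s+f_2s^2+f_3s^3$, and $x=te_1$. By (2), all operators in (3) preserve the first axis and act there as the scalar ones. By (9),

$$z_1=f_2\big((5-\beta)f_2^2-f_3\big)t^4+O(t^5).$$

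We restrict to the dense set of pairs $(f_2,f_3)$ for which this coefficient is nonzero. Then $x_+=o(t^4)$ forces $K(0)=1$. So (6) has the form (8), with $W=JK^{-1}$.

Make the invertible linear change of the variables of $K$ to

$$a=S,\qquad b=J^{-1}(R-Q),\qquad c=J^{-1}(J-R-Q+P).$$

In this proof, $W_*$ denotes the operator in (13) with $Q$ in place of $\widetilde Q$. Then $W_*=J(I-2a-2b+c+ca)$, so

$$W=W_*+J\,\Phi(a,b,c)$$

for a convergent power series $\Phi$ without constant term that depends only on the method.

On the axis, $y_1=f_2t^2+2(f_3-f_2^2)t^3+O(t^4)$, and hence

$$\begin{aligned}a&=f_2t+(2f_3-3f_2^2)t^2+O(t^3),\\ b&=f_2^2t^2+(3f_2f_3-4f_2^3)t^3+O(t^4),\\ c&=f_3t^2+O(t^3).\end{aligned}$$

Therefore $d:=b-a^2+ca-2a^3$ is $O(t^4)$ there.

For any operators $a=O(t)$ and $b,c=O(t^2)$, eliminating $b$ in favor of $d$ gives

$$\Phi=\varphi_1a+\varphi_2a^2+\varphi_3c+\varphi_4a^3+\varphi_5ac+\varphi_6ca+\mu d+\nu_1ad+\nu_2da+O(t^4),$$

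with fixed real coefficients. On the axis, $W_*=1+O(t^4)$ by (14), so (8) forces $\Phi=o(t^3)$. Comparing the coefficients of $t$, $t^2$ and $t^3$ in turn gives $\varphi_1=0$, then $\varphi_2=\varphi_3=0$, and then $\varphi_4=\varphi_5+\varphi_6=0$. With $\lambda=\varphi_5$ we obtain

$$\Phi=\mu d+\nu_1ad+\nu_2da+\lambda(ac-ca)+O(t^4). \tag{21}$$

*Step 2: expansions in the plane.* Let $F$ be $F_1$ or $F_2$. By (16), preservation of the fourth order forces $n=0$. As $E$ is $C^2$, we have $E=E_2+o(r^2)$ and $E'=E_2'+o(r)$. Consequently,

$$E(y,x)=Vx\det(x,\cdot)+o(t^2),\qquad E(z,y)=O(t^4),$$

$$E(y,x)-E(z,x)=Uq\det(x,\cdot)-Vx\det(q,\cdot)+o(t^3).$$

Put $\Gamma=C_{xx}-2Vx\det(x,\cdot)$. From (7) and Lemma 1 we get

$$a=B_x+O(t^2),\qquad b=B_q+O(t^3),\qquad c=\Gamma+o(t^2),$$

$$z=B(q,q)+(4-\beta)B_x^2q-\Gamma q+o(t^4), \tag{22}$$

$$W_*-I=\Gamma B_x-C_{xq}-Uq\det(x,\cdot)+Vx\det(q,\cdot)+o(t^3). \tag{23}$$

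*Step 3: the case $\mu\ne0$.* Take $F=F_1$ and $x=te_1$. Since $\det(x,q)=0$, formula (22) reduces to (20). By (21) and (23), $W-I=\mu(B_q-B_x^2)+O(t^3)$. Hence $x_+=2\mu t^6e_2+o(t^6)$, a contradiction.

*Step 4: the case $\mu=0$.* Take $F=F_2$ and put $N=e_2e_1^{\mathsf T}$. Then

$$q=x_1^2e_2,\qquad B_x=x_1N,\qquad B_q=B_x^2=0,\qquad C(u,v,w)=(u_1v_1w_1+u_2v_2w_2)e_1 .$$

In particular $d=O(t^3)$, so $ad$ and $da$ are $O(t^4)$. Write $Ue_2=m$ and $Vx=(k,l)$, where $k$ and $l$ are linear forms in $x$. Put

$$\zeta=\Gamma e_2=(x_2^2-2x_1k,\ -2x_1l),\qquad \Delta=\det(x,\zeta).$$

By (21)–(23), $z=-x_1^2\zeta+o(t^4)$ and

$$W-I=x_1\big((1-\lambda)\Gamma N+\lambda N\Gamma\big)-x_1^2\big(C_{xe_2}+m\det(x,\cdot)+Vx\,e_1^{\mathsf T}\big)+o(t^3).$$

By (8), the term of degree seven in $(W-I)z$ must vanish. After division by $x_1^3$, its two coordinates give the polynomial identities

$$x_1(x_2\zeta_2+m_1\Delta+k\zeta_1)=(1-\lambda)\zeta_1^2, \tag{24}$$

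$$x_1(m_2\Delta+l\zeta_1)=(1-\lambda)\zeta_1\zeta_2+\lambda(x_1^2\zeta_1+x_2^2\zeta_2-2k\Delta). \tag{25}$$

At $x=e_2$ we have $\zeta=e_1$ and $\Delta=-1$. There (24) gives $\lambda=1$, and then (25) gives $k(e_2)=0$. So $k=k_1x_1$ for a constant $k_1$, and (24) becomes

$$x_2\zeta_2+m_1\Delta+k\zeta_1=0 .$$

Evaluating at $e_2$ gives $m_1=0$. Evaluating at $e_1$ then gives $-2k_1^2=0$. Hence $k=0$, so $\zeta_2=0$ and $l=0$. Now $\zeta=x_2^2e_1$ and $\Delta=-x_2^3$, and (25) reads

$$-m_2x_1x_2^3=x_1^2x_2^2 .$$

No constant $m_2$ satisfies this identity. □

**Remark 2.** A symmetric $C^2$ divided difference in the plane has $n=0$ in (15), so it preserves the fourth order by (9). The order of its arguments is immaterial. By Theorem 3, no weighted-Newton method can therefore reach order eight on all problems with symmetric $C^2$ divided differences. Both the asymmetry of (11) and the reversal in (13) are needed.

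## 3. Examples

The error terms below follow from the expansions in Section 2. They hold for every $H$ satisfying $(a_3)$, and so for the three second substeps of [1].

**Example 1.** Apply (4), (5) to $F_1$. With $M$ or with (11), the point $x=te_1$ gives

$$x_+=2t^6e_2+o(t^6).$$

For the coordinatewise divided difference used in [1, Section 4], the term $-2x_1x_2$ contributes the row $(-2v_2,-2u_1)$. Hence $E(u,v)=e_2\det(v-u,\cdot)$, that is, $n=e_2$. At $x=te_2$, formula (19) gives

$$x_+=-4t^5e_2+o(t^5).$$

**Example 2.** For $F_2$ we have

$$\Theta(x)=\begin{bmatrix}-x_1x_2^2&x_1^2x_2\\0&0\end{bmatrix}.$$

With either $M$ or (11), $z=-x_1^2x_2^2e_1+O(t^5)$. By (14), method (4), (13) with $M$ gives

$$x_+=-x_1^3x_2^4\,e_1+O(t^8).$$

The same term appears with (11) if $F[z,x]$ is used in place of $F[x,z]$. With (11) and $F[x,z]$ it cancels, and $x_+=O(t^8)$.

## 4. Applications

The mean value, the coordinatewise formula and its symmetrization in [6] all depend linearly on $F$, whereas (11) does not. The following consequence of Theorem 3 covers all three.

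**Corollary 1.** *Let a rule assign to each polynomial map $F:\mathbb R^2\to\mathbb R^2$ a divided difference that is polynomial in $(u,v)$. Suppose that the rule is linear in $F$, and that $G(x)=F(p+\sigma x)$, with $p\in\mathbb R^2$ and $\sigma>0$, implies*

$$G[u,v]=\sigma F[p+\sigma u,p+\sigma v].$$

*Consider a weighted-Newton method satisfying $(a_3)$, with either order of arguments in each of $R,Q,P$. With this rule, it cannot both preserve the fourth order and have order eight at all simple zeros of all such maps.*

**Proof.** Suppose that it does. Interchanging the arguments of the rule if necessary, we may take $R=F[y,x]$.

The deviation $E$ is linear in $F$ and obeys the same transformation law. If $F$ is homogeneous of degree $j$, then $E$ is homogeneous of degree $j-1$. Since $E$ is polynomial and annihilates $u-v$, it vanishes for $j=0,1$.

For $j=2$ it is $n\det(v-u,\cdot)$, where $n$ is linear in $B$. Applying (16) to $x+B(x,x)$ shows that $n=0$ whenever $\det(x,B(x,x))\not\equiv0$. Such $B$ are dense. So $E=0$ for all maps of degree at most two.

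Now let $F$ have degree at most three. Then $E$ is homogeneous of degree two. Since $F(p+\cdot)-F$ has degree at most two, $E(p+u,p+v)=E(u,v)$. Thus

$$E(u,v)=E(u-v,0)=E(v-u,0)=E(v,u).$$

The order of arguments is therefore immaterial for these maps, and Theorem 3 gives a contradiction. □

Finally, we reconcile Theorem 2 with the computed orders $8.000$ in [1, Tables 4 and 5]. In Example 4 of that paper, the starting point lies on the line spanned by $(1,\dots,1)$, and $F$ maps this line into itself. By (2), the iteration stays on the line and coincides with a scalar method, for every divided difference. In Example 5, the difference of each pair of equations involves a single unknown. With the coordinatewise divided difference, that unknown follows the scalar method. Both experiments thus reflect the scalar order proved in [2].
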